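# The constant in likelihood ratio inequalities for Gaussian and Poisson mixtures.

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gassiat's likelihood ratio inequalities normalize a score by its negative part. They are useful because the $L^2$ norm of this part has a positive infimum $\kappa$. We find the rate of $\kappa$ for one-dimensional mixtures with parameters in a fixed compact interval. If the true density has $p$ populations, with interior parameters, then $\kappa=3^{-p+O(\sqrt p)}$ for Gaussian location mixtures and $\kappa=p^{-p}e^{O(p)}$ for Poisson mixtures. This holds for all weights and positions, and for any number $P\ge p$ of fitted populations. For $n$ independent observations from such a Gaussian mixture, we obtain three limits of the method. First, for large $n$ the bound on the log-likelihood ratio is $9^{p+O(\sqrt p)}$, although the statistic is of order $p$. Second, the bound turns from finite to infinite at $p\sim\frac12\log n$. Third, the self-normalized score statistic starts to grow as a power of $n$ under the null hypothesis at $p\sim\frac14\log n$, and we compute the exponent.

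**Résumé :** Nous déterminons la vitesse de décroissance, avec le nombre de populations, de la constante qui gouverne les inégalités de Gassiat, pour les mélanges gaussiens et poissonniens dont les paramètres sont intérieurs à un intervalle compact fixé. Dans le cas gaussien indépendant, nous en déduisons la perte dans ces inégalités, la taille d'échantillon à partir de laquelle elles sont finies, et celle qu'exige le test du score auto-normalisé.

## 1 Introduction

Let $a>0$, and let $(\gamma_\theta)_{\theta\in[-a,a]}$ be either the densities of the laws $\mathcal N(\theta,1)$ or the Poisson densities with means $e^\theta$. Denote by $\mathcal G_P$ the set of their mixtures with at most $P$ populations, and by $\mathcal G_\infty$ the set of all their mixtures. Let $X_1,\dots,X_n$ be independent with density
$$f=\sum_{j=1}^p\pi_j\gamma_{\theta_j},\qquad \pi_j>0,\quad -a<\theta_1<\dots<\theta_p<a .$$
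The model is $\mathcal G=\mathcal G_P$, with $p\le P\le\infty$. The norm of $L^r(f)$ is $\|\cdot\|_r$. Unless stated otherwise, $C$ is a constant that depends only on $a$ and may change from line to line.

For $g\in\mathcal G$, let $\ell_n(g)=\sum_i\log g(X_i)$ and $\chi(g)=\|g/f-1\|_2$. For $g\ne f$, the score is $s_g=(g/f-1)/\chi(g)$. Let $\mathcal S$ be the set of scores, and write $s_-=\min\{s,0\}$. Set
$$\Lambda_n=\sup_{g\in\mathcal G}(\ell_n(g)-\ell_n(f)),\qquad D_n=\sup\{\chi(g):\ell_n(g)\ge\ell_n(f)\}.$$
Gassiat [3] proved, for an arbitrary model, that
$$D_n\le A_n:=2\sup_{s\in\mathcal S}\frac{\sum_i s(X_i)}{\sum_i s_-^2(X_i)},\qquad \Lambda_n\le B_n:=\frac12\sup_{s\in\mathcal S}\frac{(\sum_i s(X_i))^2}{\sum_i s_-^2(X_i)}. \tag{1}$$
Her applications to order estimation and to the likelihood ratio test rest on the positivity of
$$\kappa=\inf_{s\in\mathcal S}\|s_-\|_2 .$$
This is proved in [3] by contradiction, which gives no estimate. The purpose of this paper is to find the size of $\kappa$, and the number of populations that self-normalization can handle.

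Later work has made the geometry of $\mathcal S$ more precise. Gassiat and van Handel [4], [5] normalize by the Hellinger distance. They obtain entropy bounds that are linear in $P$, with constants depending on $f$. Zhang and Volgushev [13] show that $\Lambda_n$ is tight even for $P=\infty$, when $f$ is a fixed finite Gaussian or Poisson mixture. Doss, Wu, Yang and Zhou [2] compare distances between finite Gaussian mixtures with differences of moments, up to constants depending on the number of populations.

The closest work is that of Jung and Gao [10]. They construct pairs of Gaussian mixtures whose total variation distance is much smaller than their Hellinger distance, and they bound this effect in terms of the total variation distance. For such pairs $\|s_g\|_1$ is small. We need to control the larger quantity $2\|(s_g)_-\|_2$, at a prescribed $f$, and with its exact exponential rate in $p$. It turns out that this rate is the same for every $f$ and every $P$.

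**Inequality 1.1** *In the Gaussian case,*
$$3^{-p}e^{-C\sqrt p}\le\tfrac12\inf_{s\in\mathcal S}\|s\|_1\le\kappa\le 3^{-p}e^{C\sqrt p}.$$

For Poisson mixtures the decay is faster than exponential.

**Inequality 1.2** *In the Poisson case,*
$$p^{-p}e^{-Cp}\le\tfrac12\inf_{s\in\mathcal S}\|s\|_1\le\kappa\le p^{-p}e^{Cp}.$$

Since $\|s_g\|_1=\int|g-f|/\chi(g)$, these inequalities also give the rate of the best constant with which total variation bounds the Pearson distance to $f$.

Both inequalities are proved in section 5. They follow from the fact, established in section 2, that the scores behave like polynomials of degree $2p$, up to factors $e^{O(|x|)}$ that are uniform in $f$, $p$ and $P$. In section 3 we measure the loss in (1) and find the sample size at which these bounds become finite. In section 4 we find the sample size required by the self-normalized score test of [3] and of Bercu, Gassiat and Rio [1].

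We borrow two classical tools. One is the Harish-Chandra–Itzykson–Zuber formula [9], which Gross and Richards [7] applied to total positivity. The other is the potential theory of weighted polynomials, see Saff and Totik [12]. The number 3 is the one that appears in the $L^4$ norms of Hermite polynomials, see Larsson-Cohn [11].

## 2 Scores and weighted polynomials.

In both families $\gamma_\theta(x)=c(\theta)e^{\theta x}\gamma_0(x)$. Hence $f=m\gamma_0$, where $m$ is defined on $\mathbb R$ and satisfies
$$|(\log m)'|\le a,\qquad C^{-1}e^{-a|x|}\le m(x)\le Ce^{a|x|}.$$
Let $\mathcal E$ be the linear span of the $2p$ functions $e^{\theta_jx}/m(x)$ and $xe^{\theta_jx}/m(x)$. It contains the constants. The scores belong to
$$\mathcal H=\{\lambda g/f+h:\ \lambda\in\mathbb R,\ g\in\mathcal G_\infty,\ h\in\mathcal E\}.$$

The centered elements of $\mathcal E$ are the directional derivatives of $g/f$ at $g=f$ in the model $\mathcal G_p$. All directions are allowed, since the $\pi_j$ are positive and the $\theta_j$ are interior. Therefore, for any nonconstant $h\in\mathcal E$,
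$$\bar h=\frac{h-\mathbb Eh(X_1)}{\|h-\mathbb Eh(X_1)\|_2}\quad\text{is a limit of scores, pointwise and in }L^2(f). \tag{2}$$

**Lemma 2.1** *(i) Let $h\in\mathcal H$ and $u=mh$. Let $x_0,\dots,x_{2p}$ be distinct real numbers, with Lagrange polynomials $L_0,\dots,L_{2p}$. There are probability measures $\mu_j$ on $[-a,a]$ such that*
$$u(z)=\sum_{j=0}^{2p}u(x_j)L_j(z)\int e^{y(z-x_j)}d\mu_j(y),\qquad z\in\mathbb C. \tag{3}$$
*In particular $h=\sum_jh(x_j)L_jw_j$ on $\mathbb R$, with $w_j>0$, $w_j(x_j)=1$ and $|(\log w_j)'|\le2a$.*

*(ii) Let $q$ be a real polynomial of degree at most $2p-1$ with only real zeros. Then $qw\in\mathcal E$ for some $w>0$ with $w(0)=1$ and $|(\log w)'|\le2a$.*

**Proof.** Let $\Delta$ denote the Vandermonde determinant. The formula of [9] states that
$$\det(e^{t_jx_i})_{0\le i,j\le N}=\frac{\Delta(t)\Delta(x)}{1!\cdots N!}\int\exp\Big(\sum_{i,j}x_it_j|U_{ij}|^2\Big)dU,$$
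where $dU$ is the Haar probability on the unitary group of size $N+1$. If all the $t_j$ lie in $[-a,a]$, so do the averages $\sum_jt_j|U_{ij}|^2$. As a function of $x$, the integral is then the Laplace transform of a probability measure on $[-a,a]^{N+1}$.

Take $N=2p$ and $t=(\theta_1,\theta_1+\epsilon,\dots,\theta_p,\theta_p+\epsilon,\theta)$, divide by $\epsilon^p$, and let $\epsilon\to0$. The determinant of the functions
$$e^{\theta_1x},\ xe^{\theta_1x},\ \dots,\ e^{\theta_px},\ xe^{\theta_px},\ e^{\theta x} \tag{4}$$
at the points $x_i$ equals a positive constant times $\Delta(x)\prod_j(\theta-\theta_j)^2$ times such a Laplace transform.

Let $h$ be built from $g=\int\gamma_\theta\,d\pi(\theta)$. We may assume that $\pi$ is not carried by $\{\theta_1,\dots,\theta_p\}$, for otherwise $h\in\mathcal E$ and any other $g$ can be used. Integrate the last column against $c(\theta)d\pi(\theta)$. Because $\prod_j(\theta-\theta_j)^2\ge0$, the determinant becomes $\Delta(x)J(x)$, where $J$ is the Laplace transform of a nonzero positive measure on $[-a,a]^{2p+1}$.

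The function $u$ lies in the span of the resulting $2p+1$ functions. Cramer's rule gives
$$u(z)=\sum_ju(x_j)L_j(z)\frac{J(x_0,\dots,x_{j-1},z,x_{j+1},\dots,x_{2p})}{J(x_0,\dots,x_{2p})},$$
which is (3). Dividing by $m$ completes (i).

For (ii), let $z_1,\dots,z_N$ be the zeros of $q$, and suppose first that they are distinct. Take the determinant of the first $N+1$ functions of (4) at $x,z_1,\dots,z_N$, and divide it by $\Delta(z)$. By the same formula, the result is a nonzero constant times $q(x)\tilde J(x,z_1,\dots,z_N)$, where $\tilde J$ is the Laplace transform of a probability measure on $[-a,a]^{N+1}$. So $q\tilde J/m\in\mathcal E$. By continuity this remains true for multiple zeros. Take $w$ proportional to $\tilde J/m$. ∎

For $R,\beta>0$ and an integer $k\ge1$, define
$$\Phi_k(x)=\begin{cases}\beta x^2&\text{if }|x|\le R,\\[2pt] 2kt+\frac12\beta R^2(1+e^{-2t})&\text{if }|x|=R\cosh t,\ t\ge0.\end{cases}$$

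**Lemma 2.2** *Let $h\in\mathcal H$.*

*(i) On any closed interval $I$ of length 1, $\sup_I|h'|\le Cp^3\sup_I|h|$. Hence $|h|\ge\frac12\sup_I|h|$ on a subinterval of $I$ of length $1/(Cp^3)$.*

*(ii) If $|h(x)|\le Me^{\beta x^2}$ on $[-R,R]$, then $|h(x)|\le(2p+1)Me^{\Phi_p(x)+4a|x|}$ on $\mathbb R$.*

**Proof.** Given a compact interval $K$ and $\beta\ge0$, choose the nodes $x_j\in K$ so as to maximize $|\Delta(x)|\prod_je^{-\beta x_j^2}$. Replacing $x_j$ by another point of $K$ shows that
$$|L_j(x)|\le e^{\beta(x^2-x_j^2)},\qquad x\in K. \tag{5}$$
For (i), take $K=I$ and $\beta=0$. Markov's inequality for polynomials gives $|L_j'|\le8p^2$ on $I$. It remains to differentiate $h=\sum_jh(x_j)L_jw_j$.

For (ii), take $K=[-R,R]$. The entire function
$$\zeta\mapsto e^{\beta x_j^2}\,\zeta^{2p}L_j\big(R(\zeta+\zeta^{-1})/2\big)\,e^{-\beta R^2(1+\zeta^2)/2}$$
has modulus at most 1 on the unit circle by (5), hence also in the disc. At $\zeta=\pm e^{-t}$ this says that $e^{\beta x_j^2}|L_j(x)|\le e^{\Phi_p(x)}$ for $|x|\ge R$. For such $x$ we also have $w_j(x)\le e^{4a|x|}$, and Lemma 2.1 concludes. ∎

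The next lemma, used with Lemma 2.1(ii), shows that this growth is attained.

**Lemma 2.3** *If $k\ge2$ and $\beta R^2\le2k$, there is a polynomial $Q\ge0$ of degree $2k$, with only real zeros, such that $Q\le k^Ce^{\Phi_k}$ on $\mathbb R$ and*
$$Q(x)\ge\Big(\frac{|x|-R}{|x|+R}\Big)^2e^{\Phi_k(x)}\qquad\text{for }|x|>R.$$

**Proof.** Let $\mu$ be the image under $\omega\mapsto R\cos\omega$ of the measure $\pi^{-1}(k-\frac12\beta R^2\cos2\omega)\,d\omega$ on $[0,\pi]$. It is positive and has mass $k$. For $x=R(\zeta+\zeta^{-1})/2$ with $0<|\zeta|<1$,
$$\log|x-R\cos\omega|=\log\frac R{2|\zeta|}-2\sum_{j\ge1}\frac{\operatorname{Re}\zeta^j}{j}\cos j\omega .$$
Integrating, and letting $|\zeta|\to1$ when $x\in[-R,R]$, we get
$$2\int\log|x-y|\,d\mu(y)=\Phi_k(x)+b,\qquad b=2k\log(R/2)-\tfrac12\beta R^2 .$$

Cut $[-R,R]$ into $k$ intervals of $\mu$-mass 1, choose a point $z_j$ in each, and put $Q(x)=e^{-b}\prod_j(x-z_j)^2$. For any function $\psi$, the difference $|\sum_j\psi(z_j)-\int\psi\,d\mu|$ is at most the total variation of $\psi$ on $[-R,R]$. Taking $\psi(y)=\log|x-y|$ gives the lower bound.

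For the upper bound take $\psi(y)=\log\max\{|x-y|,R/k^2\}$, whose variation is at most $2\log(1+2k^2)$. Since $\mu$ is at most $2k$ times the arcsine law,
$$\int(\psi(y)-\log|x-y|)\,d\mu(y)=\int_0^{R/k^2}\mu([x-r,x+r])\frac{dr}r\le Ck\int_0^{R/k^2}\frac{dr}{\sqrt{rR}}\le C .$$
The upper bound follows. ∎

We end with some consequences in the Gaussian case. Write $\Psi_k$ for $\Phi_k$ when $\beta=\frac12$ and $R=2\sqrt k$. For $|x|=2\sqrt k\cosh t$,
$$\Psi_k(x)-\frac{x^2}2=k(2t-\sinh2t),\qquad 2\Psi_k(x)-\frac{x^2}2=k\Big(4t+1+\frac32e^{-2t}-\frac12e^{2t}\Big). \tag{6}$$
Lemma 2.2(i) gives $|h(x)|\le Cp^3\int_x^{x+1}|h(y)|\,dy$ for $h\in\mathcal H$, so that
$$|h(x)|\le Cp^3\|h\|_1\,e^{x^2/2+C|x|}. \tag{7}$$
Using (7) on $[-2\sqrt p,2\sqrt p]$ and then Lemma 2.2(ii), we obtain
$$|h(x)|\le\|h\|_1\exp\big(\Psi_p(x)+4a|x|+C\sqrt p\big),\qquad x\in\mathbb R. \tag{8}$$

## 3 The loss in the likelihood ratio inequalities.

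In this section and the next, the populations are Gaussian. Put $\mathbb G_n(h)=n^{-1/2}\sum_i(h(X_i)-\mathbb Eh(X_1))$ and $Z_n=\sup_{s\in\mathcal S}|\mathbb G_n(s)|$. We first show that the numerators in (1) are small. Series expansions of the scores are used for a similar purpose in [13]. Here the bound is linear in $p$ and uniform in $f$.

**Lemma 3.1** *For all $n$, $\mathbb EZ_n^2\le Cp$. Moreover, for fixed $f$, the entropy with bracketing of $\mathcal S$ in $L^2(f)$ at scale $\epsilon$ is $O(\log^2(1/\epsilon))$.*

**Proof.** For $s\in\mathcal S$, expand $u=ms=\sum_ku_kz^k$. By (7), $|u|\le Cp^3$ on $[-1,1]$. Take the nodes of (5) with $K=[-1,1]$ and $\beta=0$. The maximum principle argument of Lemma 2.2 gives $|L_j(z)|\le(1+2|z|)^{2p}$ on $\mathbb C$. Then (3) and Cauchy's estimate on the circle $|z|=k$ give
$$|u_k|\le C^{p+k}k^{2p-k},\qquad k\ge1 .$$
The functions $e_k(x)=x^k/m(x)$ satisfy $\|e_k\|_2\le C^kk^{k/2}$. Therefore
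$$\sup_{s\in\mathcal S}|u_k|\,\|e_k\|_2\le C^kk^{-k/6}\qquad\text{for }k\ge6p, \tag{9}$$
and the sum of these bounds is at most $C$.

Write $s=s_1+s_2$ with $s_1=\sum_{k<6p}u_ke_k$. By (9), $\|s_2\|_2\le C$ and $\mathbb E\sup_s\mathbb G_n(s_2)^2\le C$. The functions $s_1$ therefore lie in a ball of radius $C$ of a fixed space of dimension $6p$. Expanding them in an orthonormal basis gives $\mathbb E\sup_s\mathbb G_n(s_1)^2\le Cp$.

To construct brackets, keep $O(\log(1/\epsilon))$ terms of the series, discretize each $u_k\|e_k\|_2$ with step $\epsilon^2$, and bound the remainder by (9). ∎

**Theorem 3.1** *Let $\delta\in(0,\frac12)$. There is a constant $C$, depending only on $a$ and $\delta$, such that the following holds for every $f$ and $P$. For $n$ large enough (depending on $f$, $P$ and $\delta$), with probability at least $1-\delta$,*
$$\Lambda_n\le Cp,\qquad 9^pe^{-C\sqrt p}\le B_n\le9^pe^{C\sqrt p},$$
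$$\sqrt n\,D_n\le C\sqrt p,\qquad \sqrt n\,A_n\le9^pe^{C\sqrt p}.$$
*Also, $\sqrt n\,A_n\ge9^pe^{-C\sqrt p}$ with probability at least $\frac12-\delta$.*

**Proof.** By Lemma 3.1, the bracketing entropy integral of $\mathcal S$ is finite. Under this condition, the proof of Theorem 3.1 of [3] shows that, uniformly over the $g\neq f$ with $\ell_n(g)\ge\ell_n(f)$,
$$\ell_n(g)-\ell_n(f)=\sqrt n\,\chi(g)\,\mathbb G_n(s_g)-\tfrac12n\chi(g)^2+o_{\mathbb P}(1).$$
Thus $\Lambda_n\le Z_n^2/2+o_{\mathbb P}(1)$ and $\sqrt nD_n\le2Z_n+o_{\mathbb P}(1)$.

The class $\{s_-^2:s\in\mathcal S\}$ is Glivenko–Cantelli, and $\kappa>0$. Hence
$$B_n\le\frac{Z_n^2}{2\kappa^2}+o_{\mathbb P}(1),\qquad\sqrt n\,A_n\le\frac{2Z_n}{\kappa^2}+o_{\mathbb P}(1).$$
All the upper bounds now follow from Lemma 3.1 and Inequality 1.1.

For the lower bounds, fix $s\in\mathcal S$ with $\|s_-\|_2\le2\kappa$. Then
$$B_n\ge\frac{\mathbb G_n(s)^2}{8\kappa^2}+o_{\mathbb P}(1),$$
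and $\sqrt nA_n\ge\mathbb G_n(s)/(2\kappa^2)+o_{\mathbb P}(1)$ on the event $\mathbb G_n(s)\ge0$. Since $\mathbb G_n(s)$ is asymptotically standard normal, the upper bound on $\kappa$ in Inequality 1.1 concludes. ∎

The order $p$ of $\Lambda_n$ cannot be lowered. Indeed $\mathcal G_p$ is a regular model near $f$, so that $2\Lambda_n$ is asymptotically at least a $\chi^2$ variable with $2p-1$ degrees of freedom.

From now on $f$, $p$ and $P\ge p$ depend on $n$ in an arbitrary way, subject only to the assumption

**(H):** $p/\log n$ converges to some $c\in[0,\infty]$.

For a fixed $\delta\in(0,1)$, let $R_\pm=\sqrt{2(1\pm\delta)\log n}$. Uniformly in $f$ and in $|x|=O(\sqrt{\log n})$, we have $f(x)=n^{o(1)}e^{-x^2/2}$. The following events have probability tending to 1.

(E1) All observations lie in $[-R_+,R_+]$.

(E2) At most $n^{2\delta}$ observations lie outside $[-R_-,R_-]$.

(E3) Every interval $J\subset[-R_-,R_-]$ of length $|J|\ge n^{-\delta/3}$ contains at least $\frac14n|J|\inf_Jf$ observations.

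The first two follow by computing the expected number of observations outside the interval. For the third, cut $[-R_-,R_-]$ into equal cells of length of order $n^{-\delta/2}$. Each cell has expected count at least $n^{\delta/2-o(1)}$. By Chernoff's bound, with probability tending to 1 every cell receives at least half of its expected count. Finally, the cells contained in $J$ cover at least half of $J$.

**Theorem 3.2** *Assume (H). If $c<\frac12$, then $A_n$ and $B_n$ are finite with probability tending to 1. If $c>\frac12$, then $A_n=B_n=+\infty$ with probability tending to 1.*

**Proof.** Let $c<\frac12$. Choose $\delta$ with $1-\delta>2c$, and put $R=R_-$. Then $\liminf R/(2\sqrt p)>1$. By (6), there is $\epsilon>0$ such that $\Psi_p(x)-x^2/2\le-\epsilon x^2$ for $|x|\ge R$ and large $n$. So (8) gives, uniformly in $s\in\mathcal S$,
$$\int_{|x|>R}|s|f=o(\|s\|_1).$$
Since $s$ is centered, $\|s_-\|_1=\|s\|_1/2$. There is therefore a point $x_0\in[-R,R]$ with
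$$s(x_0)f(x_0)\le-\|s\|_1/(8R).$$
By (7) and Lemma 2.2(i), $|s'|\le n^{o(1)}\|s\|_1/f(x_0)$ within distance 1 of $x_0$. Thus $s\le s(x_0)/2$ on a subinterval of $[-R,R]$ of length $n^{-o(1)}$. On (E3) this subinterval contains an observation. As $f\le1$, we obtain for all $s\in\mathcal S$ at once
$$\sum_is_-^2(X_i)\ge\big(\|s\|_1/(16R)\big)^2 .$$
The right side is bounded below on $\mathcal S$ by Inequality 1.1. The numerators in (1) are bounded on $\mathcal S$ by (7). So $A_n$ and $B_n$ are finite.

Now let $c>\frac12$. Choose $c'\in(\frac12,c)$ and $\delta$ with $1+\delta<2c'$. Apply Lemma 2.3 with $k=\lfloor c'\log n\rfloor$, $R=R_+$ and $\beta=\frac12$. For large $n$ we have $2k+2\le2p-1$, so Lemma 2.1(ii) provides
$$h(x)=(R^2-x^2)Q(x)w(x)\in\mathcal E .$$
On $[-R,R]$, the function $h$ is nonnegative, and $\int_{-R}^Rhf\le n^{o(1)}$. Outside this interval $h\le0$, and at $|x|=R\cosh t$,
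$$\Phi_k(x)-\frac{x^2}2=2kt-\frac{R^2}4\sinh2t=\Big(2c't-\frac{1+\delta}2\sinh2t+o(1)\Big)\log n .$$
The bracket has a positive limit for a small fixed $t>0$. Integrating over $[R\cosh t,R\cosh t+1]$ shows that $\int_{|x|>R}hf\le-n^\epsilon$ for some $\epsilon>0$.

Hence $\mathbb Eh(X_1)<0$, and $\bar h>0$ on $[-R,R]$. On (E1), property (2) yields a score that is positive at every observation. For this score the numerators in (1) are positive and the denominators vanish. ∎

**Remark.** In both regimes $\Lambda_n=O_{\mathbb P}(\log^2n)$. Indeed, Ghosal and van der Vaart [6] show that $\mathcal G_\infty$ is covered by $\exp(C\log^2n)$ brackets of $L^1$ size $1/n$. Summing over the upper brackets gives $\mathbb Ee^{\Lambda_n}\le e\exp(C\log^2n)$.

The finiteness of $B_n$ is related to the existence of positive quadrature rules with random nodes. For polynomials, Hayakawa, Oberhauser and Lyons [8] obtain sufficient sample sizes for that problem from hypercontractivity.

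## 4 Sample size for self-normalized score tests.

The self-normalized score test of [3] rejects the hypothesis that the density is $f$ when
$$T_n=\sup_{s\in\mathcal S}\frac{(\sum_is(X_i))^2}{\sum_is^2(X_i)}\ge v(n).$$
Note that $T_n\le n$. For fixed $f$, and under bracketing conditions, the level $\alpha_n$ of this test satisfies $\log\alpha_n\sim-v(n)/2$ whenever $v(n)\to\infty$ and $v(n)=o(n)$, see [1] and [3].

If the denominator is replaced by its expectation $n$, the statistic becomes $Z_n^2$, whose mean is at most $Cp$ at every sample size. The statistic $T_n$ behaves very differently. Define
$$\rho(c)=\begin{cases}0&\text{if }c\le\frac14,\\[2pt] \min\big\{1,\ \frac12(4c\log(4c)-4c+1)\big\}&\text{if }c>\frac14,\end{cases}$$
with $\rho(\infty)=1$. This function reaches 1 at $c^*=0.8977\ldots$, the root of $4c\log(4c)=4c+1$.

**Theorem 4.1** *Under (H), $\log(1+T_n)/\log n$ converges in probability to $\rho(c)$. If $c>c^*$, then $T_n/n$ converges in probability to 1.*

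**Proof.** We use $\Phi_k$ with $\beta=\frac14$. At $|x|=R\cosh t$,
$$\Phi_k(x)-\frac{x^2}2=2kt-\frac{R^2}8(1+e^{2t}). \tag{10}$$
For $0\le c<\infty$ and $|\delta|<1$, let
$$\Gamma(c,\delta)=\max_{t\ge0}\Big\{2ct-\frac{1+\delta}4(1+e^{2t})\Big\}.$$
The maximum is attained at $e^{2t}=\max\{1,4c/(1+\delta)\}$. Thus $\Gamma$ is continuous, and $\rho(c)=\min\{1,1+2\Gamma(c,0)\}$.

*Upper bound.* Since $T_n\le n$, we may assume $c<\infty$. Let $R=R_-$, and work on (E2) and (E3). For $s\in\mathcal S$, set
$$V^2=\sum_is^2(X_i),\qquad M=\max_{|x|\le R}|s(x)|e^{-x^2/4},$$
and let $x_0$ attain this maximum. All factors $n^{o(1)}$ below are uniform in $s$.

By Lemma 2.2(i), $|s|\ge\frac12Me^{x_0^2/4}$ on a subinterval of $[-R,R]$ of length $1/(Cp^3)$, within distance 1 of $x_0$. By (E3), this subinterval contains at least $n^{1-o(1)}e^{-x_0^2/2}$ observations. Hence
$$V\ge n^{1/2-o(1)}M. \tag{11}$$
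As $s$ is centered,
$$\sum_is(X_i)=\sum_{|X_i|>R}s(X_i)+\sqrt n\,\mathbb G_n(s1_{[-R,R]})-n\int_{|x|>R}sf. \tag{12}$$
By (E2) and the Cauchy–Schwarz inequality, the first term is at most $n^\delta V$ in absolute value.

For the second term, put $\nu_n(x)=\mathbb G_n(1_{(-\infty,x]})$. On $[-R,R]$ we have $\mathbb E\nu_n(x)^2\le n^{o(1)}e^{-x^2/2}$. On the same interval, Lemma 2.2(i) gives $|s'(x)|\le n^{o(1)}Me^{x^2/4}$. Integration by parts yields $|\mathbb G_n(s1_{[-R,R]})|\le n^{o(1)}MY_n$, where
$$Y_n=e^{R^2/4}\big(|\nu_n(-R)|+|\nu_n(R)|\big)+\int_{-R}^Re^{x^2/4}|\nu_n(x)|\,dx .$$
The variable $Y_n$ does not depend on $s$, and $\mathbb EY_n\le n^{o(1)}$. By (11), with probability tending to 1 the second term is also at most $n^\delta V$ for all $s$.

For the third term, Lemma 2.2(ii) gives
$$\int_{|x|>R}|s|f\le CpM\int_{|x|>R}e^{\Phi_p(x)-x^2/2+5a|x|}dx\le Mn^{\Gamma(c,-\delta)+o(1)}.$$
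To check the last step, use (10) for $|x|\le K\sqrt{\log n}$. If $K$ is a large constant, then $\Phi_p(x)\le x^2/4$ beyond this range, and the rest of the integral is $O(n^{-1})$. This is negligible, because $\Gamma(c,-\delta)\ge-\frac12$.

Combining these bounds with (11) and (12), we have with probability tending to 1
$$\sqrt{T_n}\le2n^\delta+n^{1/2+\Gamma(c,-\delta)+o(1)}.$$
Letting $\delta\to0$ proves the upper bound.

*Lower bound.* We may assume $c>\frac14$. Choose $c'\in(\frac14,c)$, and then $\delta$ so small that $1+\delta<4c'$ and $\Gamma(c',\delta)>-\frac12$. Apply Lemma 2.3 with $k=\lfloor c'\log n\rfloor$, $R=R_+$ and $\beta=\frac14$. Lemma 2.1(ii) provides a nonnegative function $h=Qw\in\mathcal E$.

Put $h_0=h1_{[-R,R]}$ and $\tau=\int_{|x|>R}hf$. The upper bound on $Q$ gives $\|h_0\|_2\le n^{o(1)}$. The maximizer $t$ in $\Gamma(c',\delta)$ is positive. Integrating the lower bound on $Q$ over $[R\cosh t,R\cosh t+1]$ and using (10), we get
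$$\tau\ge n^{\Gamma(c',\delta)-o(1)}.$$

On (E1) we have $h(X_i)-\mathbb Eh(X_1)=\xi_i-\tau$, where $\xi_i=h_0(X_i)-\mathbb Eh_0(X_1)$. For any $\epsilon>0$, both $|\sum_i\xi_i|$ and $(\sum_i\xi_i^2)^{1/2}$ are at most $n^{1/2+\epsilon}$ with probability tending to 1. By (2), we then have
$$\sqrt{T_n}\ge\frac{n\tau-n^{1/2+\epsilon}}{\sqrt n\,\tau+n^{1/2+\epsilon}} .$$
For small $\epsilon$, the numerator is equivalent to $n\tau$. Thus
$$T_n\ge n^{\min\{1,\ 1+2\Gamma(c',\delta)-2\epsilon\}-o(1)}.$$
Let $\epsilon,\delta\to0$ and $c'\to c$ to obtain the lower bound.

If $c>c^*$, we can choose the parameters so that $\Gamma(c',\delta)>\epsilon$. The fraction above is then equivalent to $\sqrt n$, so $T_n/n\to1$ in probability. ∎

**Corollary 4.1** *Assume (H).*

*(i) If $v(n)=n^{b+o(1)}$ with $0\le b\le1$, then $\alpha_n\to0$ when $\rho(c)<b$, and $\alpha_n\to1$ when $\rho(c)>b$.*

*(ii) If $c>c^*$, then $\alpha_n\to1$ for every threshold $v(n)=o(n)$.*

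In particular, with a threshold $n^{o(1)}$ the test needs at least $e^{(4-o(1))p}$ observations, however the $p$ populations are placed and weighted. With fewer than $e^{1.11p}$ observations, it asymptotically rejects the true density for every threshold allowed in [3].

## 5 Proof of inequalities 1.1 and 1.2.

Every score is centered, so $\frac12\|s\|_1=\|s_-\|_1\le\|s_-\|_2$. This is the middle inequality in both statements. For the upper bounds, let $h\in\mathcal E$ be nonconstant and nonnegative on the sample space. Then $h-\mathbb Eh(X_1)\ge-\|h\|_1$, and (2) gives
$$\kappa\le\frac{\|h\|_1}{\sqrt{\|h\|_2^2-\|h\|_1^2}}. \tag{13}$$
As $\kappa\le1$, it is enough to prove the upper bounds for $p$ larger than a constant depending on $a$.

*Gaussian case.* The first expression in (6) is nonpositive. The second one, as a function of $z=e^{2t}\ge1$, has derivative
$$-k\,\frac{(z-1)(z-3)}{2z^2}.$$
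Its maximum is therefore $k\log9$. It is attained at $z=3$, that is, at $|x|=x_k^*:=4\sqrt{k/3}$. For $|x|\le2\sqrt k$, we have $\Psi_k(x)-x^2/2=0$ and $2\Psi_k(x)-x^2/2\le2k<k\log9$.

For $|x|\ge2\sqrt k$ we also have $0\le\Psi_k(x)\le2k(t+1)\le2\sqrt k\,|x|$. So both expressions in (6) are at most $-x^2/4$ when $|x|\ge16\sqrt k$. Splitting the integrals at this point gives
$$\int e^{\Psi_k+4a|x|}f\le e^{C\sqrt k},\qquad\int e^{2\Psi_k+8a|x|}f\le9^ke^{C\sqrt k}. \tag{14}$$

By (8) and (14), every score satisfies $1=\|s\|_2\le3^pe^{C\sqrt p}\|s\|_1$. This is the lower bound.

For the upper bound, apply Lemma 2.3 with $k=p-1$, $\beta=\frac12$ and $R=2\sqrt k$. Let $h=Qw\in\mathcal E$ be given by Lemma 2.1(ii). Then $h\ge0$, and $\|h\|_1\le e^{C\sqrt p}$ by (14).

On $[x_k^*,x_k^*+1]$, the function $\Psi_k$ increases and $x^2/2$ varies by $O(\sqrt k)$. The ratio $(x-R)/(x+R)$ is bounded below there by a positive absolute constant. Hence
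$$\|h\|_2^2\ge\int_{x_k^*}^{x_k^*+1}h^2f\ge9^ke^{-C\sqrt p},$$
and Inequality 1.1 follows from (13).

*Poisson case.* Here $C^{-1-x}\le x!\,f(x)\le C^{1+x}$ for $x\in\mathbb N$. Let $N=2p$, and let $h\in\mathcal H$ satisfy $\|h\|_1=1$. Then $|h(j)|\le1/f(j)\le C^{1+j}j!$, so that
$$\sum_{j\le N}h(j)^2f(j)\le C^NN!\,.$$
Use the nodes $0,\dots,N$ in Lemma 2.1(i). For an integer $x>N$,
$$j!\,|L_j(x)|=\frac{\prod_{i\ne j}(x-i)}{(N-j)!}\le\frac{x!}{(x-N)!}.$$
Thus $|h(x)|\le C^xx!/(x-N)!$. Since $\binom xN\le2^x$, we get
$$\sum_{x>N}h(x)^2f(x)\le\sum_{x>N}\frac{C^xN!}{(x-N)!}\le C^NN!\,.$$
So $\|h\|_2\le C^p\sqrt{(2p)!}\le p^pe^{Cp}$, which gives the lower bound.

For the upper bound, apply Lemma 2.1(ii) to $q(x)=x(x-1)\cdots(x-2p+2)$. The function $h=qw$ is nonnegative on $\mathbb N$, and
$$\|h\|_1\le\sum_{x\ge2p-1}\frac{C^x}{(x-2p+1)!}\le C^p,\qquad\|h\|_2^2\ge h(2p-1)^2f(2p-1)\ge C^{-p}(2p-1)!\,.$$
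Inequality 1.2 follows from (13). ∎

## References

[1] Bercu, B., Gassiat, E. and Rio, E. Concentration inequalities, large and moderate deviations for self-normalized empirical processes. *Annals of Probability*, 30, 1576-1604, 2002.

[2] Doss, N., Wu, Y., Yang, P. and Zhou, H.H. Optimal estimation of high-dimensional Gaussian location mixtures. *Annals of Statistics*, 51, 62-95, 2023.

[3] Gassiat, E. Likelihood ratio inequalities with applications to various mixtures. *Ann. Inst. Henri Poincaré*, 38, 897-906, 2002.

[4] Gassiat, E. and van Handel, R. Consistent order estimation and minimal penalties. *IEEE Trans. Inform. Theory*, 59, 1115-1128, 2013.

[5] Gassiat, E. and van Handel, R. The local geometry of finite mixtures. *Trans. Amer. Math. Soc.*, 366, 1047-1072, 2014.

[6] Ghosal, S. and van der Vaart, A. Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Annals of Statistics*, 29, 1233-1263, 2001.

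[7] Gross, K.I. and Richards, D.St.P. Total positivity, spherical series, and hypergeometric functions of matrix argument. *J. Approx. Theory*, 59, 224-246, 1989.

[8] Hayakawa, S., Oberhauser, H. and Lyons, T. Hypercontractivity meets random convex hulls: analysis of randomized multivariate cubatures. *Proc. Royal Society A*, 479, 2023.

[9] Itzykson, C. and Zuber, J.-B. The planar approximation II. *J. Math. Phys.*, 21, 411-421, 1980.

[10] Jung, J. and Gao, C. Sharp inequalities between total variation and Hellinger distances for Gaussian mixtures. *Preprint*, 2026.

[11] Larsson-Cohn, L. $L^p$-norms of Hermite polynomials and an extremal problem on Wiener chaos. *Arkiv för Matematik*, 40, 133-144, 2002.

[12] Saff, E.B. and Totik, V. *Logarithmic potentials with external fields.* Springer, Berlin, 1997.

[13] Zhang, Y. and Volgushev, S. On a surprising behavior of the likelihood ratio test in non-parametric mixture models. *Preprint*, arXiv:2509.05610, 2025.
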